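# Optimal Rates for the Incremental Estimation of Minimum Density Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hofmeyr (2021) estimates low-density separating hyperplanes in $\mathbb R^d$ from one observation at a time, and shows that the estimates approach stationarity in a time-averaged sense. Under two of the four assumptions made there, we give a method with the same order of storage whose current estimate converges almost surely to the set of *global* minimisers. Up to logarithmic factors, after $t$ observations its objective value is within $t^{-2/(d+5)}$ of the minimum, and no one-pass method with polylogarithmic memory does better. More generally, with $M$ bits of memory the minimax rate is $(tM)^{-2/(d+5)}$, for $M$ ranging from order $\log t$ to almost $t^{2/(d+3)}$. The gradient at the current estimate also vanishes at a polynomial rate. When $d\le5$, or when the objective grows quadratically away from its minimisers, this rate is $t^{-1/5}$, which is optimal even with unlimited memory.

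## 1 Introduction

Density based clustering treats clusters as regions of high probability density, so a good boundary between clusters is one on which the density is low. The Minimum Density Hyperplane approach (Ben-David et al., 2009; Pavlidis et al., 2016) looks for the best linear boundary of this kind. We ask how accurately it can be found when each observation is seen once and then discarded.

A unit vector $v\in\mathbb R^d$ and an offset $b\in\mathbb R$ define the hyperplane $H(v,b)=\{x:v^\top x=b\}$. If $X$ has density $f$, the integral of $f$ over this hyperplane is
$$I_f(v,b)=f_{v^\top X}(b),$$
the density of $v^\top X$ at $b$. The right hand side also defines $I_f$ for all $v\neq0$, and by linearity for signed $f$.

With the whole sample in memory, Ben-David et al. (2009) proved consistency and showed that uniform rates are impossible without further assumptions. Hofmeyr (2021) treated the incremental problem by stochastic gradient descent with a shrinking kernel bandwidth $h$. That result gives summability of weighted expected squared gradients. It does not control the last iterate or distinguish minima from other stationary points.

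General results on biased stochastic gradients (Ajalloeian and Stich, 2020; Liu and Tajbakhsh, 2023) also concern stationarity. For twice differentiable densities a kernel gradient has bias of order $h$ and variance of order $h^{-3}$. The usual bounds then give gradient norm $t^{-1/7}$ at a randomly chosen iterate. Variance reduction (Fang et al., 2018) gives the same exponent, since the mean-square Lipschitz constant is of order $h^{-5/2}$. Quan and Lin (2022) study memory constraints in nonparametric regression, but we know of no earlier optimal rates for incremental hyperplane estimation.

We strengthen Hofmeyr's theorem to almost sure, global convergence of the last iterate, under fewer assumptions, with a gradient exponent above $1/7$ in every dimension. To do so we change the update rule. We then prove that our rate for the objective is optimal. Hence, although $I_f$ is a univariate density, limited memory brings back a curse of dimensionality. Throughout, $d\ge2$ is fixed.

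Several ingredients have precedents. Searching a shrinking region without knowing the local growth is standard in continuum-armed bandits (Bull, 2015). Our passage to small gradients combines the variational principle of Ekeland (1974) with the increasing slopes used in gradient flow trapping (Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2023). Descent from a coarse grid goes back to Vavasis (1993); see Zhou et al. (2026) for recent results with exact oracles.

The lower bound hides one of many ridgelet-like perturbations (Candès, 1999), in the manner of Shamir (2014). The closest tool is that of Dagan and Shamir (2018). For $N$ pairwise uncorrelated alternatives it needs perturbations of size about $N^{-3}$ or less, whereas ours have size $N^{-2/d}$. We therefore prove a suitable inequality directly, using truncation as in Raz (2016) and Garg et al. (2018). Related trade-offs for noisy parity and high-dimensional testing appear in Garg et al. (2021) and the preprints [A, B].

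Section 2 describes the method and proves its convergence. Section 3 gives the lower bounds, and Section 4 concludes. Supporting calculations are in the appendix.

## 2 Incremental Estimation of Global Minimisers

Let $X^{(1)},X^{(2)},\dots$ be independent copies of $X$. As in Hofmeyr's analysis, the mean is taken to be zero. On $\Theta=\{\theta=(v,b):\|v\|=1\}$, with the Euclidean distance of $\mathbb R^{d+1}$, the objective is
$$O(\theta)=I_f(\theta)+C(|b|-\alpha)_+^2,\qquad C>0,\ \alpha\ge0.$$
Write $O^*$ for its minimum, $\Theta^*$ for its set of minimisers, and
$$g(\theta)=\big((\mathbf I-vv^\top)\nabla_vO(\theta),\ \partial_bO(\theta)\big)$$
for its gradient along $\Theta$. The conclusion of Hofmeyr (2021) is
$$\sum_{t\ge1}t^{-r}E\|g(\theta^{(t)})\|^2<\infty,\tag{1}$$
where $r$ is the exponent of the learning rates. The conditions imposed there force $3/4<r\le1$.

### 2.1 The update scheme

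The stream is cut into epochs of lengths $n=2,4,8,\dots$. The estimate $\theta^{(t)}$ is the output of the last completed epoch, and is initially $(e_1,0)$. Each epoch starts from the previous output. Within an epoch put
$$\ell=\log n,\qquad m=\max\{1,n/\ell^{2d+2}\},\qquad h_j=2^{-j}m^{-1/(d+5)},\qquad \varepsilon=m^{-\kappa_d},$$
where
$$\kappa_d=\begin{cases}1/5,&d\le5,\\[2pt] 2/(d+5),&d=6,7,\\[2pt] \dfrac{d+7}{7(d+5)},&d\ge8.\end{cases}$$
Note that $\kappa_d>1/7$ and $m^{-1/5}\le\varepsilon\le h_0$.

For $0<h\le1$ define the grid
$$\mathcal G_h=\{(z/\|z\|,\,ih):z\in\mathbb Z^d,\ \|z\|_\infty=\lceil1/h\rceil,\ i\in\mathbb Z\}.$$
Every point of $\Theta$ is within $\sqrt d\,h$ of $\mathcal G_h$, and a ball of radius $R\ge h$ contains $\mathcal O((R/h)^d)$ grid points. From a fresh block of $N_h=\lceil h^{-5}\rceil$ observations we estimate the objective by
$$\hat O_h(v,b)=\frac{\#\{i:|v^\top X^{(i)}-b|\le h\}}{2hN_h}+C(|b|-\alpha)_+^2 .$$

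The scheme uses one routine.

> **Search$(h,R,s)$.** Let $\theta$ be the current point and $\hat F(y)=\hat O_h(y)+s\|y-\theta\|$. The candidates are the $y\in\mathcal G_h$ with $\|y-\theta\|\le R$ and offset in $[-\ell,\ell]$. Evaluate $\hat F$ at $\theta$ and at each candidate in turn, remembering only the best candidate $\hat y$. Move to $\hat y$ if $\hat F(\hat y)<\hat F(\theta)-\ell h^2$, and otherwise stay.

An epoch has two stages.

1. Run Search$(h_0,\infty,0)$. Then, for $j=1,2,\dots$ while $h_j\ge m^{-1/5}$, run Search$(h_j,R_j,0)$ with $R_j=\ell h_j(mh_j^5)^{1/d}$.
2. If $d\le7$, then for $j=1,2,\dots$ while $h_j\ge\varepsilon$, run Search$(h_j,8\ell^2h_j^2/\varepsilon,j\varepsilon)$. If $d\ge8$, repeat Search$(\varepsilon,5\sqrt d\,\varepsilon,0)$ until it does not move.

The epoch outputs its current point when it finishes or runs out of observations. Each observation requires at most one inner product. The memory holds a fixed number of grid points and counters, that is, $\mathcal O(d)$ integers of $\mathcal O(\log t)$ bits.

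### 2.2 Convergence

Let $\mathcal F(L)$ be the class of densities with mean zero which satisfy the following.

1. $I_f$ is differentiable for $v\neq 0$, and for all $\theta,\theta'\in\Theta$,
$$I_f(\theta')-I_f(\theta)\le\nabla I_f(\theta)^\top(\theta'-\theta)+L\|\theta'-\theta\|^2 .$$
2. For every unit $v$, the functions $f_{v^\top X}$, $f'_{v^\top X}$ and $f''_{v^\top X}$ are bounded by $L$ in absolute value.

These are Assumptions 1 and 3 of Hofmeyr (2021), in the form in which they are used there, and they hold for finite Gaussian mixtures. We do not need that paper's second moment or third derivative assumptions.

One part of the result uses the further condition that, for some $\mu>0$ and $\gamma\ge2$,
$$O(\theta)-O^*\ge\mu\min\{1,\operatorname{dist}(\theta,\Theta^*)\}^\gamma\quad\text{for all }\theta.\tag{2}$$
The scheme does not use $L$, $\mu$ or $\gamma$.

**Theorem 1.** *There is $c_d$ such that, for $f\in\mathcal F(L)$ and $t\ge t_0$, the following hold with probability at least $1-t^{-2}$.*

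*(a) $O(\theta^{(t)})-O^*\le t^{-2/(d+5)}(\log t)^{c_d}$.*

*(b) $\|g(\theta^{(t)})\|\le t^{-\kappa_d}(\log t)^{c_d}$.*

*(c) Under (2), the exponent $2/(d+5)$ in (a) improves to $2/(5+d(1-2/\gamma))$. If $\gamma=2$, both $\operatorname{dist}(\theta^{(t)},\Theta^*)$ and $\|g(\theta^{(t)})\|$ are at most $t^{-1/5}(\log t)^{c_d}$.*

*Here $t_0$ depends only on $d,C,\alpha,L$, and in (c) also on $\mu,\gamma$. Almost surely these bounds hold for all large $t$, and $\operatorname{dist}(\theta^{(t)},\Theta^*)\to0$. Moreover (1) holds for every $r>1-2\kappa_d$, and in particular for every $r\ge5/7$.*

*Proof.* Below, $K$ and $c$ are positive constants which may change between lines, and $n$ is large. The function $O$ is continuous and $O^*\le O(v,0)\le L$. So minimisers exist, and $\{O\le L+1\}\subset\{|b|\le B\}$ for a constant $B$.

The appendix verifies three facts. First, for $\theta=(v,b)$ and $\theta'$ in $\Theta$,
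$$O(\theta')\le O(\theta)+g(\theta)^\top(\theta'-\theta)+K(1+|b|)\|\theta'-\theta\|^2.\tag{3}$$
Second, if $h\le1/(4\sqrt d)$ and $O(y)\ge O(\theta)-\delta$ for all $y\in\mathcal G_h$ within $5\sqrt d\,h$ of $\theta$, where $\delta\ge0$, then
$$\|g(\theta)\|\le\delta/h+K(1+|b|)h.\tag{4}$$
Third, with probability at least $1-n^{-3}$, every estimate completed in the epoch satisfies
$$|\hat O_h(y)-O(y)|\le\ell h^2/4.\tag{5}$$

We work on this event. Consider a call which takes $\theta$ to $\theta'$, and let $F(y)=O(y)+s\|y-\theta\|$. By (5), any move lowers $O$ by at least $\ell h^2/2$, and
$$F(\theta')\le F(y)+\tfrac32\ell h^2\quad\text{for every candidate }y.\tag{6}$$
In particular the objective never increases during the epoch.

*Stage 1.* Suppose that $s=0$ and that some candidate is within $\sqrt d\,h$ of a minimiser. Since $g$ vanishes at minimisers, (3) and (6) give
$$O(\theta')-O^*\le Kh^2+\tfrac32\ell h^2\le2\ell h^2.\tag{7}$$
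This applies to the first call. All later points therefore have $O-O^*\le2\ell h_0^2\le1$, and hence $|b|\le B$.

Now assume (2), and put $\bar h=m^{-1/(5+d(1-2/\gamma))}\in[m^{-1/5},h_0]$. We show by induction that (7) holds at every level with $h_j\ge\bar h$. At such a level the definition of $R_j$ gives $R_j\ge\ell h_j^{2/\gamma}$. By (7) at level $j-1$, the current point is within $(8\ell h_j^2/\mu)^{1/\gamma}\le R_j/2$ of $\Theta^*$. Also $\sqrt d\,h_j\le R_j/2$. So a candidate lies within $\sqrt d\,h_j$ of a minimiser, and (7) holds at level $j$. The output therefore satisfies
$$O-O^*\le8\ell\bar h^2.\tag{8}$$

*Stage 2 for $d\le7$.* We show that after level $j$ the current point $\theta$ satisfies
$$O(y)+j\varepsilon\|y-\theta\|\ge O(\theta)-\ell^2h_j^2\quad\text{for all }y\in\Theta.\tag{9}$$
For $j=0$ this follows from Stage 1. Suppose it holds at level $j-1$. Put $s=j\varepsilon\le\ell h_j$, and let $y^*$ minimise $F$ over $\Theta$. Then
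$$O(\theta)\ge F(y^*)\ge O(\theta)-4\ell^2h_j^2+\varepsilon\|y^*-\theta\|,$$
so $y^*$ is within half the search radius of $\theta$. Also $O(y^*)\le O(\theta)$, so its offset is in $[-B,B]$. Hence some candidate $y$ is within $\sqrt d\,h_j$ of $y^*$.

Minimality gives $O(z)\ge O(y^*)-s\|z-y^*\|$ for all $z$, and so $\|g(y^*)\|\le s$. By (3) and (6),
$$F(\theta')\le F(y^*)+2s\sqrt d\,h_j+Kh_j^2+\tfrac32\ell h_j^2\le F(y^*)+\ell^2h_j^2 .$$
For any $z\in\Theta$ the triangle inequality now gives
$$O(z)+s\|z-\theta'\|\ge F(z)-s\|\theta'-\theta\|\ge O(\theta')-\ell^2h_j^2,$$
which is (9) at level $j$.

At the last level $h_j<2\varepsilon$ and $j\le\ell$. Applying (4) with $h=\ell\varepsilon$ and $\delta=K\ell^2\varepsilon^2$ gives $\|g\|\le K\ell\varepsilon$.

*Stage 2 for $d\ge8$.* Each move lowers $O$ by at least $\ell\varepsilon^2/2$, so there are at most $5h_0^2/\varepsilon^2$ calls. The last call does not move, and so (6) and (4) again give $\|g\|\le K\ell\varepsilon$.

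*The epoch has enough observations.* The first call uses at most $K\ell h_0^{-d-5}=K\ell m$ observations. Each other call in Stage 1 uses at most $K(R_j/h_j)^dh_j^{-5}=K\ell^dm$. For $d\le7$, each call in Stage 2 uses at most
$$K\ell^{2d}\varepsilon^{-d}h_j^{d-5}\le K\ell^{2d}m .$$
Here we used $h_j\ge\varepsilon=m^{-1/5}$ when $d\le5$, and $h_j\le h_0$ with $\varepsilon=h_0^2$ when $d=6,7$. There are at most $\ell$ levels in each stage. For $d\ge8$, all of Stage 2 uses at most $Kh_0^2\varepsilon^{-7}=Km$. The total is at most $K\ell^{2d+1}m=Kn/\ell<n$.

*Conclusion.* The last completed epoch has $t/4<n\le t$, so the bounds above prove (a), (b) and the first claim of (c). When $\gamma=2$, the distance bound follows from (2) and (8). The gradient bound follows from (4) with $\delta=h^2=8\ell\bar h^2$.

The almost sure claims follow from the Borel–Cantelli lemma and compactness of the sublevel sets of $O$. Finally, every output has $|b|\le\ell$, so (4) with $\delta=O(\theta)$ and $h=1/(4\sqrt d)$ always gives $\|g\|\le K(1+\ell^2)$. Thus $E\|g(\theta^{(t)})\|^2\le Kt^{-2\kappa_d}(\log t)^{2c_d}$ for large $t$, which proves (1). ∎

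The proof allows an epoch to start at any point with $|b|\le\ell$ which is determined by earlier data. One may, for example, run Hofmeyr's recursion alongside and start each epoch at its current iterate, resetting $b$ to zero if $|b|>\ell$. Almost surely, every sufficiently late epoch then returns a hyperplane whose objective is no larger than that of this iterate.

## 3 The Limits of Incremental Estimation

An *$M$-bit method* keeps a state $S_t=A_t(S_{t-1},X^{(t)})$ with at most $2^M$ possible values, and returns a function $\hat\theta$ of $S_n$. The maps are arbitrary measurable functions, and may depend on $n$ and on an independent random seed. This covers the scheme of Section 2, with $M=\mathcal O(d\log n)$. It also covers any finite precision implementation of a stochastic gradient method.

**Theorem 2.** *Let $C,\alpha>0$. There are $L_0,c,K>0$, depending only on $d,C,\alpha$, such that the following hold for $L\ge L_0$ and large $n$.*

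*(a) If $1\le M\le n^{2/(d+3)}(\log n)^{-2}$, then for every $M$-bit method there is $f\in\mathcal F(L)$ with*
$$P\Big(O(\hat\theta)-O^*\ge c\,(nM\log^2n)^{-2/(d+5)}\Big)\ge\tfrac12 .$$

*(b) If $K\log n\le M\le n^{2/(d+3)}$, then some $M$-bit method has $O(\hat\theta)-O^*\le(nM)^{-2/(d+5)}\log^2n$ with probability tending to one, uniformly over $\mathcal F(L)$.*

*(c) For every estimator, whatever its memory, there is $f\in\mathcal F(L)$ satisfying (2) with $\gamma=2$ and $\mu=c$ such that $P(\|g(\hat\theta)\|\ge cn^{-1/5})\ge1/4$.*

The densities used in (a) and (c) satisfy all four of Hofmeyr's assumptions. Up to logarithms, part (a) shows that Theorem 1(a) is optimal in every dimension. Part (c) does the same for Theorem 1(b) when $d\le5$, and for the gradient bound in Theorem 1(c) in every dimension.

### 3.1 Identifying a perturbation with limited memory

**Lemma 3.** *Let $dP_j=(1+\xi_j)\,dP_0$, $j=1,\dots,N$, be probability measures such that*
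$$|\xi_j|\le\rho,\qquad E_0\Big(\sum_ja_j\xi_j\Big)^2\le\sigma^2\sum_ja_j^2\quad\text{for all }a\in\mathbb R^N .$$
*Let $k=1+\lfloor\log_2n\rfloor$, and suppose that $M\ge1$ and $4\rho k(M+2k)\le1$. Consider a deterministic $M$-bit method, and sets $\mathcal E_1,\dots,\mathcal E_N$ of final states such that no state lies in more than $Q$ of them. Then*
$$\frac1N\sum_jP_j(S_n\in\mathcal E_j)\le\frac1{10}+\frac{2Q+8\sigma^2nMk^2}{N}.$$

*Proof.* All expectations are under $P_0$. The idea is to cap the likelihood ratio of the state at 2, and to bound the mass lost to the cap.

Since later observations are independent of earlier ones, any bounded function $Y$ of $X^{(1)},\dots,X^{(i)}$ satisfies
$$E[Y\mid S_t]=E\big[E[Y\mid S_i]\mid S_t\big],\qquad t\ge i.\tag{10}$$

*Capping.* Fix $j$, and omit it from the notation. The likelihood ratio of $S_t$ satisfies $\Lambda_0=1$ and $\Lambda_t=E[\Lambda_{t-1}(1+\xi(X^{(t)}))\mid S_t]$. Define
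$$U_0=1,\qquad\Delta_t=U_{t-1}\xi(X^{(t)}),\qquad U_t=\min\{2,E[U_{t-1}+\Delta_t\mid S_t]\}.$$
By induction $0\le U_t\le\Lambda_t$. Hence
$$P_j(S_n\in\mathcal E_j)\le2P_0(S_n\in\mathcal E_j)+1-EU_n.\tag{11}$$

Put $W_t=1+E[\sum_{i\le t}\Delta_i\mid S_t]$ and $Z_t=W_t-U_t$. Then $EW_t=1$, and (10) gives $W_t=E[W_{t-1}+\Delta_t\mid S_t]$. Therefore
$$Z_0=0,\qquad Z_t=\max\{W_t-2,\ E[Z_{t-1}\mid S_t]\}.$$

Let $J$ range over the dyadic intervals $\{a2^i+1,\dots,(a+1)2^i\}$ contained in $\{1,\dots,n\}$, and put
$$D_J=E\Big[\sum_{i\in J}\Delta_i\,\Big|\,S_{\max J}\Big],\qquad Y_t=\sum_{J:\max J\le t}E[(D_J-1/k)_+\mid S_t].$$
The set $\{1,\dots,t\}$ is a disjoint union of at most $k$ such intervals, so (10) gives $W_t\le2+Y_t$. It also gives $E[Y_{t-1}\mid S_t]\le Y_t$. By induction $Z_t\le Y_t$, and so
$$1-EU_n=EZ_n\le\sum_JE(D_J-1/k)_+.\tag{12}$$

*Summing over the alternatives.* Restore the index $j$. Fix $J$, and a value $s$ of $S_{\max J}$ with probability $p>0$. Let $A=\{j:D_{j,J}(s)>1/k\}$, and suppose that $A$ is not empty. The variable
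$$V=\sum_{i\in J}\sum_{j\in A}\Delta_{j,i}$$
is a sum of $|J|$ martingale differences. Since $0\le U_{j,i}\le2$, each is bounded by $2\rho|A|$ and has conditional variance at most $4\sigma^2|A|$.

Take $\lambda=(2\rho|A|+8k\sigma^2|J|)^{-1}$. From $e^x\le1+x+x^2$ for $|x|\le1$,
$$Ee^{\lambda V}\le\exp(4\lambda^2\sigma^2|A||J|)\le\exp\big(\lambda|A|/(2k)\big).$$
Jensen's inequality gives $p\exp(\lambda E[V\mid S_{\max J}=s])\le Ee^{\lambda V}$. It follows that
$$\sum_j(D_{j,J}(s)-1/k)_+=E[V\mid S_{\max J}=s]-\frac{|A|}k\le(2\rho|A|+8k\sigma^2|J|)\log\frac1p-\frac{|A|}{2k}.$$

If $\log(1/p)\le1/(4\rho k)$, this is at most $8k\sigma^2|J|\log(1/p)$, a bound which also holds when $A$ is empty. The entropy of the state is at most $M$, so these states contribute at most $8k\sigma^2|J|M$ to the expectation.

The remaining states have total probability at most $2^Me^{-1/(4\rho k)}\le e^{-2k}$. On them the sum is at most $2\rho|J|N$. Using $\sum_J|J|\le nk$, $n<2^k$ and $2\rho k\le1/6$, we obtain from (12)
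$$\sum_j(1-EU_{j,n})\le8\sigma^2nMk^2+2\rho nkNe^{-2k}\le8\sigma^2nMk^2+N/10 .$$
Summing (11) over $j$ completes the proof. ∎

### 3.2 Application to hyperplanes

The next lemma, proved in the appendix, hides a dip of depth $h^2$ at one of about $h^{-d}$ hyperplanes.

**Lemma 4.** *Let $C,\alpha>0$. For all small $h$ there are densities $f_0,f_1,\dots,f_N\in\mathcal F(L_0)$, with $N\ge ch^{-d}$ and $f_j=(1+\xi_j)f_0$, such that:*

1. *the two bounds on the $\xi_j$ in Lemma 3 hold with $\rho=Kh^2$ and $\sigma^2=Kh^5$;*
2. *each $\theta$ satisfies $O_j(\theta)-O_j^*\le h^2/2$ for at most $K$ indices $j\ge1$, where $O_j$ is the objective for $f_j$.*

*Proof of Theorem 2.* For (a), take $h=c_1(nMk^2)^{-1/(d+5)}$. The restriction on $M$ gives $Mh^2=\mathcal O((\log n)^{-2(d+3)/(d+5)})$, and so $\rho k(M+2k)\to0$.

Condition on the random seed, and let $\mathcal E_j$ be the set of states whose output has $O_j-O_j^*\le h^2/2$. By Lemmas 3 and 4, the average over $j$ of the probability of such an output is at most
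$$\tfrac1{10}+Kh^d+Kc_1^{d+5}.$$
This is below $1/2$ for small $c_1$ and large $n$. Averaging over the seed proves (a).

For (b), run Search$(h,\infty,0)$ from $(e_1,0)$ with $\ell=\log n$ and $h=(\ell^3/(nM))^{1/(d+5)}$. Let each block of observations serve a group of order $M/\ell$ consecutive candidates. This needs one counter for each member of the group and one index for its position, which fits in $M$ bits.

The number of observations used is $\mathcal O(\ell^2h^{-d-5}/M+h^{-5})$. This is $o(n)$, because $M\le n^{2/(d+3)}\le n^{d/5}$. The proof of (5) is a union bound, so it is unaffected by the sharing of blocks. Now (7) gives (b).

Part (c) is a two-point argument of the kind used for modes by Has'minskii (1979), and is given in the appendix. ∎

With unlimited memory, all candidates can share one block with $h$ of order $n^{-1/5}$, and (7) gives error $\mathcal O(n^{-2/5}\log n)$. The loss in Theorem 2(a) is thus caused by the memory constraint.

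## 4 Conclusions

Under the smoothness assumptions of Hofmeyr (2021), a global minimum density hyperplane can be estimated incrementally, with almost sure convergence of the current estimate. Up to logarithms, the best worst-case rate for the objective with logarithmic memory is $t^{-2/(d+5)}$. The same scheme removes the dimension from the exponent when the objective grows quadratically away from its minimisers.

These results are asymptotic in fixed dimension. The constants grow at least exponentially with $d$, and we make no claim about performance on high-dimensional data sets. We have not shown that $\kappa_d$ is optimal for $d\ge6$, and we have not treated smoother classes of densities.

## Appendix

### Verifying inequalities (3) and (4)

For $\lambda>0$ we have $I_f(\lambda v,\lambda b)=I_f(v,b)/\lambda$. Differentiating at $\lambda=1$ gives $v^\top\nabla_vI_f=-I_f-b\,\partial_bI_f$, which is at most $L(1+|b|)$ in absolute value. For unit vectors, $v^\top(v'-v)=-\|v'-v\|^2/2$. So replacing the gradient in Assumption 1 by its tangential part costs at most $L(1+|b|)\|\theta'-\theta\|^2/2$. The penalty has a $2C$-Lipschitz derivative, and (3) follows.

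For (4), suppose that $g=g(\theta)\ne0$, and write $-g/\|g\|=(a_1u,a_2)$ with $u\perp v$ a unit vector and $a_1\ge0$. Put $x=4\sqrt d\,h\le1$ and
$$z=(v\cos(a_1x)+u\sin(a_1x),\ b+a_2x).$$
Then $\|z-\theta\|\le x$ and $g^\top(z-\theta)=-\|g\|(a_1\sin(a_1x)+a_2^2x)\le-x\|g\|/2$.

A grid point $y$ within $\sqrt d\,h$ of $z$ therefore has $\|y-\theta\|\le5\sqrt d\,h$ and $g^\top(y-\theta)\le-\sqrt d\,h\|g\|$. By (3),
$$-\delta\le-\sqrt d\,h\|g\|+K(1+|b|)h^2,$$
which gives (4).

### Bounding the estimation error in (5)

Condition on the data preceding a block. By Assumption 2, the bias of $\hat O_h(y)$ is at most $Lh^2/6\le\ell h^2/8$. The estimate averages independent terms in $[0,1/(2h)]$, each with variance at most $L/(2h)$.

Put $x=\ell h^2/8$, which is at most $3L$ for large $n$. By Bernstein's inequality, a deviation from the mean larger than $x$ has probability at most
$$2\exp\Big(-\frac{N_hhx^2}{L+x/3}\Big)\le2\exp\Big(-\frac{\ell^2}{128L}\Big).$$
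This is smaller than any fixed power of $1/n$ for large $n$. A union bound over the estimates proves (5).

### A density whose objective has a flat minimum

We construct a smooth, even, compactly supported density $f_0$ which is positive at the origin. Its objective $O_0$ will satisfy $O_0\ge\tau$ everywhere and $O_0=\tau$ near $(e_1,0)$, for some $\tau>0$.

Let $\Gamma$ be smooth on $[0,\infty)$, equal to 1 on $[0,1/2]$ and to 0 on $[3/4,\infty)$. For any smooth compactly supported $G$,
$$\int_{\mathbb R^2}G'(u+\|z\|^2)\,dz=-\pi G(u).$$
Hence the radial function $(-1/\pi)^d\Gamma^{(d)}(\|z\|^2)$ on $\mathbb R^{2d+1}$ has univariate marginals $\Gamma(b^2)$. Its marginal $q$ on $\mathbb R^d$ is a smooth, radial, possibly signed function, supported in the unit ball, with $I_q(v,b)=\Gamma(b^2)$ on $\Theta$.

Write $x=(x_1,y)$. Let $q_0(y)$ be a smooth, even, compactly supported density which is positive for $\|y\|\le1$, and set
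$$p(x)=q(x_1,y)-q(0,y)+q_0(y).$$
The last two terms together integrate to zero in $y$, and hence over any hyperplane with $v_1\ne0$. So $I_p=1$ near $\pm(e_1,0)$.

Since $p(0,y)=q_0(y)$, there is $\eta\in(0,1/2]$ such that, for $|x_1|\le2\eta$, the function $p$ is non-negative, and is bounded away from zero when $\|y\|\le1$. Multiply $p$ by a smooth even cut-off in $x_1$, equal to 1 on $[-\eta,\eta]$ and supported in $(-2\eta,2\eta)$. This gives $p_1\ge0$ with $I_{p_1}=1$ on an open neighbourhood $\mathcal U$ of $\pm(e_1,0)$.

On the compact set $\mathcal K=\{\theta:|b|\le\alpha+1\}\setminus\mathcal U$, the function
$$\theta\mapsto\max\{|x_1|:x\in H(\theta),\ \|x\|\le\alpha+2\}$$
is continuous and positive. Choose $\eta'>0$ below its minimum. Let $p_2$ be a smooth even density which is positive exactly on $\{|x_1|>\eta',\ \|x\|<\alpha+2\}$. Then $I_{p_2}\ge c$ on $\mathcal K$, while $I_{p_2}=0$ near $(e_1,0)$.

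Finally let
$$f_0=\tau p_1+\Big(1-\tau\int p_1\Big)p_2 .$$
For small $\tau$ we have $O_0\ge\tau$ everywhere. This is ensured by $p_1$ on $\mathcal U$, by $p_2$ on $\mathcal K$, and by the penalty when $|b|>\alpha+1$. Since $\alpha>0$, equality holds near $(e_1,0)$. Also $f_0\ge c$ on $\{\|x\|\le\eta\}$.

### Slab perturbations and the proof of Lemma 4

Fix a smooth $\psi$ supported in $(-1,1)$ such that
$$\psi(0)=-1,\qquad\psi'(0)=1,\qquad\int z^i\psi(z)\,dz=0\quad(0\le i<d).$$
Such a function is obtained by prescribing $\psi$ near zero and correcting its moments away from zero. Fix a smooth $\chi\ge0$ on $[0,\infty)$, vanishing beyond $\eta^2/4$, with $\int_{\mathbb R^{d-1}}\chi(\|z\|^2)\,dz=1$. For $\theta_0=(v_0,b_0)$ define
$$w_{\theta_0}(x)=\psi\Big(\frac{v_0^\top x-b_0}h\Big)\chi_{v_0}(x),\qquad\chi_{v_0}(x)=\chi\big(\|x\|^2-(v_0^\top x)^2\big).$$
This function has zero integral and zero first moments, and $I_{w_{\theta_0}}(v_0,b)=\psi((b-b_0)/h)$. The derivatives of $h^2w_{\theta_0}$ up to order two are bounded uniformly in $h\le1$.

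*Regularity.* Suppose that $w$ is supported in a fixed ball and has bounded derivatives up to order two. Where $v_i\neq0$,
$$I_w(v,b)=|v_i|^{-1}\int w(x)\,dx_{-i},\qquad x_i=(b-v_{-i}^\top x_{-i})/v_i .$$
So $I_w$ has bounded derivatives up to order two on $\{1/2\le\|v\|\le2\}$. This gives Assumption 2. It gives Assumption 1 by Taylor's theorem when $\|v'-v\|\le1$, and by boundedness of $I_w$ and its gradient otherwise.

*Decay.* Let $|b_0|,h\le\eta/4$, so that $w_{\theta_0}$ is supported in $\{\|x\|\le\eta\}$. Let $\omega$ be either 1 or one of the functions $\chi_u$, with $u$ a unit vector. We claim that, if $v^\top v_0\ge0$,
$$|I_{\omega w_{\theta_0}}(\theta)|\le K(1+\|\theta-\theta_0\|/h)^{-(d+1)}.\tag{13}$$

Put $a=\|v-v_0\|$. If $H(\theta)$ meets the support, then $|b-b_0|\le a+h$, and so $\|\theta-\theta_0\|\le2a+h$. The claim is therefore immediate when $a\le h$.

Otherwise choose a unit vector $e\perp v$ with $e^\top v_0\ge a/\sqrt2$. Along any line in $H(\theta)$ with direction $e$, the factor $\psi$ is supported in an interval of length at most $2\sqrt2\,h/a$, and annihilates polynomials of degree below $d$. Subtracting the Taylor polynomial of $\omega\chi_{v_0}$ of degree $d-1$ bounds the line integral by $K(h/a)^{d+1}$. Only lines meeting the unit ball contribute, which proves (13).

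*The family.* Take a small fixed neighbourhood of $(e_1,0)$ on which $O_0=\tau$ and $|b|\le\eta/4$, and in which any two directions have positive inner product. Choose $N\ge ch^{-d}$ points $\theta_j$ in it, at mutual distances at least $h$. Put
$$w_j=w_{\theta_j},\qquad f_j=f_0+h^2w_j,\qquad\xi_j=h^2w_j/f_0,$$
with $\xi_j=0$ off the support of $w_j$. For small $h$ these are densities in $\mathcal F(L_0)$, and $|\xi_j|\le Kh^2$.

Integrating first over the hyperplanes $H(v_i,b)$, and using (13),
$$\Big|\int w_iw_j\Big|=\Big|\int\psi\Big(\frac{b-b_i}h\Big)I_{\chi_{v_i}w_j}(v_i,b)\,db\Big|\le Kh(1+\|\theta_i-\theta_j\|/h)^{-(d+1)}.$$
The points are $h$-separated in a $d$-dimensional manifold. So the Gram matrix of the $w_j$ has absolute row sums, and hence eigenvalues, at most $Kh$. As $f_0\ge c$ on their supports, $E_0(\sum a_j\xi_j)^2\le Kh^5\sum a_j^2$. This proves the first claim of Lemma 4.

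For the second, note that $O_j(\theta_j)=\tau-h^2$, while $O_j(\theta)\ge\tau+h^2I_{w_j}(\theta)$ for every $\theta$. So $O_j(\theta)-O_j^*\le h^2/2$ forces $I_{w_j}(\theta)\le-1/2$. By (13), $\theta_j$ is then within $Kh$ of $\theta$ or of $-\theta$. At most $K$ indices have this property. ∎

### Proof of Theorem 2(c)

Now let $f_0$ be the centred Gaussian density with diagonal covariance $\Sigma$ and standard deviations $\alpha>\sigma_1>\dots>\sigma_d$. With $\sigma_v^2=v^\top\Sigma v$ and $\phi$ the standard Gaussian density,
$$O_0(v,b)=\sigma_v^{-1}\phi(b/\sigma_v)+C(|b|-\alpha)_+^2 .$$

For fixed $v$, the critical offsets are $0$ and a single pair $\pm b(v)$ with $b(v)>\alpha$. Indeed $\partial_bO_0<0$ on $(0,\alpha]$, and $\partial_b^2O_0>0$ on $(\alpha,\infty)$. At each critical offset, both $\partial_b^2O_0$ and the derivative with respect to $\sigma_v$ are non-zero.

A stationary point must therefore have $v=\pm e_i$. Its Hessian is block diagonal, and is non-singular because the $\sigma_i$ are distinct. Up to sign, the stationary points form the set
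$$\mathcal Z=\{(e_i,0),\ (e_i,b(e_i)),\ (-e_i,b(e_i)):1\le i\le d\}.$$
Since $\|g_0\|\to\infty$ as $|b|\to\infty$, it follows that
$$\|g_0(\theta)\|\ge c\min\{1,\operatorname{dist}(\theta,\pm\mathcal Z)\}.\tag{14}$$

Take $\eta<\alpha/4$ in the definition of $\chi$. For a small fixed $a>0$ put
$$f_\pm=f_0\pm ah^2\sum_{\theta_0\in\mathcal Z}w_{\theta_0}.$$
For small $h$ these are densities in $\mathcal F(L_0)$, after enlarging $L_0$ if necessary.

The minimisers of $O_0$ are the two hyperplanes $x_d=\pm b(e_d)$. Hyperplanes close to either of them meet only the support of its own perturbation, and these two perturbations are mirror images. For small $a$, each of $O_\pm$ thus has two uniformly non-degenerate wells of equal depth, and exceeds its minimum by a constant outside them. So (2) holds with $\gamma=2$ and a fixed $\mu$.

Let $\theta$ be within $c_2h$ of some $\theta_0\in\mathcal Z$. We have $\partial_bI_{w_{\theta_0}}(\theta_0)=1/h$, and the second derivatives of $I_{w_{\theta_0}}$ are $\mathcal O(h^{-2})$. Hence $\partial_bI_{w_{\theta_0}}(\theta)\ge1/(2h)$ if $c_2$ is small.

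Each other slab is either missed by $H(\theta)$, or is crossed transversally in a set of measure $\mathcal O(h)$. Since $\partial_bI_w=I_{v^\top\nabla w}$, such a slab contributes $\mathcal O(1)$. It follows that $\|g_+(\theta)-g_-(\theta)\|\ge ch$. The same holds near $-\theta_0$, by symmetry.

At all other points, (14) and $g_++g_-=2g_0$ apply. In either case
$$\|g_+(\theta)\|+\|g_-(\theta)\|\ge ch,$$
so the sets $\{\|g_+\|<ch/2\}$ and $\{\|g_-\|<ch/2\}$ are disjoint.

Finally $\int(f_+-f_-)^2/f_-\le Kh^5$. If $h$ is a small multiple of $n^{-1/5}$, the two laws of the sample are within $1/2$ in total variation. Any estimator therefore misses the appropriate set with probability at least $1/4$ under one of them. ∎

## References

Ajalloeian, A. and Stich, S. U. (2020). On the convergence of SGD with biased gradients. arXiv:2008.00051.

Ben-David, S., Lu, T., Pál, D. and Sotáková, M. (2009). Learning low-density separators. *AISTATS*.

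Bubeck, S. and Mikulincer, D. (2020). How to trap a gradient flow. arXiv:2001.02968.

Bull, A. D. (2015). Adaptive-treed bandits. *Bernoulli* 21.

Candès, E. J. (1999). Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis* 6.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.

Ekeland, I. (1974). On the variational principle. *Journal of Mathematical Analysis and Applications* 47.

Fang, C., Li, C. J., Lin, Z. and Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.

Garg, S., Kothari, P. K., Liu, P. and Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320.

Garg, S., Raz, R. and Tal, A. (2018). Extractor-based time-space lower bounds for learning. *STOC*.

Has'minskii, R. Z. (1979). Lower bound for the risks of nonparametric estimates of the mode. In *Contributions to Statistics*.

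Hofmeyr, D. P. (2021). Clustering large data sets with incremental estimation of low-density separating hyperplanes. arXiv:2108.03442.

Hollender, A. and Zampetakis, M. (2023). The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.

Liu, Y. and Tajbakhsh, S. D. (2023). Stochastic optimization algorithms for problems with controllable biased oracles. arXiv:2306.07810.

Pavlidis, N. G., Hofmeyr, D. P. and Tasoulis, S. K. (2016). Minimum density hyperplanes. *Journal of Machine Learning Research* 17.

Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*.

Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.

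Vavasis, S. A. (1993). Black-box complexity of local minimization. *SIAM Journal on Optimization* 3.

Zhou, H., Sugiyama, M. and Suzuki, T. (2026). Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791.

[A] An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.

[B] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
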